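# Faint Watermarks under Editing

Claude

*Autonomous unpublished manuscript*

## The Price of Synchronization

**Abstract.** A watermark that spends $\Delta$ nats of relative entropy per token can attribute an unedited text to one of $N$ users from $\Theta(\log N/\Delta)$ tokens. The order is the same whether the budget is spread evenly or spent in bursts, and it survives a constant fraction of substitutions. We show that insertions and deletions change the exponent.

Call a mark *faint* if every next-token law stays within $\Delta$ of the natural one. At every edit rate $D>0$ there is a $\gamma>0$ such that every faint distortion-free mark needs $\Omega(\log N/\Delta^{1+\gamma})$ tokens. This holds for every loosely Bernoulli source. For i.i.d., mixing Markov and hidden Markov sources it also holds without distortion-freeness. On a uniform source of entropy $h$, a matching construction gives $\gamma=\Theta(D/h)$ for small $D$, and $\gamma=(2+o(1))\log\frac1{1-D}/h$ as the alphabet grows. Short hidden stamps with the same average budget avoid the penalty. Token-by-token watermarks on low-entropy text cannot avoid it if the decoder does not know the prompt.

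The lower bound rests on a property of edit distance. Editing a $D$ fraction of a random string of length $L$ can preserve its law while reducing the correlation between every function of the input and every function of the output to $L^{-\Omega(D)}$.

## 1 Introduction

Take two ways of spending one small distortion budget. A green-list watermark (Kirchenbauer et al., 2023) with a weak bias nudges every token slightly. A hidden stamp leaves almost every token alone and lets the key dictate a few short passages at secret places. On an untouched text they carry comparable evidence. Now let an editor without the key insert, delete and replace one percent of the tokens. A surviving stamp is strong enough to be found wherever it has moved. The weak bias has to be summed over a long stretch, and the decoder no longer knows which part of the key belongs to which token. One could hope to repair this with context hashing or a better code. We prove that every repair that stays faint loses a polynomial factor.

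The starting point is the forensic ladder of Li et al. (2026). They price attribution by the total mass of the information profile $\nu(t)=I(S;X_t\mid X_{<t})$, where $S$ is the secret. They impose the budget $\Delta$ either at every prefix or only on average, and for regular mixing sources both forms cost $\Theta(\log N/\Delta)$. They leave edit-robust attribution open. We find that editing separates the two forms.

**One inequality.** Suppose that, under a given key, token $t$ is always within $\Delta_t$ of natural. The usual bound on recoverable information is $\sum_t\Delta_t$. For an i.i.d. source we construct an editor after which the bound is essentially
$$C\sum_t\Delta_t^{1+\gamma}.$$
The unedited problem is governed by an $L^1$ norm, and the edited problem is limited by an $L^{1+\gamma}$ norm. Spreading a fixed mass more thinly therefore destroys most of it.

**Contributions.**

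- **Decorrelation by editing (Theorem 3.1).** We build a law-preserving channel with small edit cost and polynomially small maximal correlation. It yields the inequality above (Theorem 3.2).
- **A penalty on every faint mark (Theorem 3.3).** The sampler may use any context, code or amount of computation. The decoder may know the model and every key.
- **The exponent (Theorem 3.4).** For uniform sources, a faint and exactly distortion-free scheme matches the lower bound. The leading constant is sharp on large alphabets.
- **What escapes (Proposition 3.5, Corollary 4.1).** Stamps escape the penalty. On low-entropy text, sequential marks with prompt-blind decoders do not.

| Budget imposed | No edits | Substitutions | All edits |
|---|---|---|---|
| On average | $\log N/\Delta$ | $\log N/\Delta$ | $\log N/\Delta$ |
| At every token | $\log N/\Delta$ | $\log N/\Delta$ | $\log N/\Delta^{1+\Theta(D/h)}$ |

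*Table 1. Order of the attribution length for a uniform source, with small fixed $D$, $\Delta\to0$ and $N\ge1/\Delta$.*

**What is imported and what is new.** The quality models come from Li et al. (2026). The idea of combining noise with cyclic shifts is due to Khot and Naor (2006). Our construction borrows the exponential mechanism and Lipschitz extension from differential privacy. Proposition 3.5 assembles standard ideas and is included for comparison. To our knowledge, Theorems 3.1–3.4 and Corollary 4.1 are new.

**Why this question.** Lowering the bias is the usual way to trade evidence for quality, and some designs enforce a per-key, per-token divergence cap outright (Kim et al., 2026). Our results show that such a cap has a cost that is invisible in unedited and substitution-only tests.

**Organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 applies them. Sections 5–7 cover related work, discussion and conclusions. Full proofs are in Appendix A.

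## 2 Model: attribution after editing

**Carrier, model, keys.** The source $p_{\rm nat}$ is a stationary ergodic process on an alphabet $\Sigma$ of size $q$, with entropy rate $h>0$. Logarithms are natural. A scheme draws a registry $\kappa=(K_1,\dots,K_N)$ from any joint law. An independent user $U\sim\mathrm{Unif}[N]$ receives a length-$n$ text $X\sim p_{\rm wm}^{(K_U)}$. The scheme is *distortion-free* if the marginal law of $X$ is $p_{\rm nat}$. Our constructions use i.i.d. keys.

**Definition 2.1 (Quality).** The *envelope* of a law $Q$ on $\Sigma^n$ is
$$\Delta_t(Q)=\max_{x_{<t}}\ \mathrm{KL}\big(Q(\cdot\mid x_{<t})\,\|\,p_{\rm nat}(\cdot\mid x_{<t})\big),$$
with the maximum over prefixes of positive $Q$-probability. A scheme is *$\Delta$-faint* if $\Delta_t(p_{\rm wm}^{(K)})\le\Delta$ for every $t$ and every key. It has *average budget* $\Delta$ if, at each $t$, the same divergence averaged over key and prefix is at most $\Delta$. These are the sup-form and the avg-form of the class $\mathcal B(\Delta)$ of Li et al. (2026).

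**Definition 2.2 (Editors).** Let $\mathrm{ed}$ be the edit distance with unit-cost insertions, deletions and substitutions. A *$D$-editor* is a randomized map $X\mapsto Y$ that always satisfies $\mathrm{ed}(X,Y)\le Dn$. It may depend on the source and the scheme, but it does not see the keys. A scheme *attributes at edit rate $D$* if some decoder $\hat U(Y,\kappa)$ has error at most $1/4$ against every $D$-editor.

Extraction of $\ell$ bits is the case $N=2^\ell$. Detection is the case $N=2$ with one key that applies no mark. Our lower bounds cover both.

**Definition 2.3 (Sources).** For laws on $\Sigma^b$, let $\bar e$ be the least expected edit distance over all couplings, divided by $b$. Let $p^{(b)}$ be the law of $b$ consecutive tokens. The source is *loosely Bernoulli* if for every $\varepsilon>0$ there is a $b$ such that
$$\mathbb E\ \bar e\big(\mathrm{Law}(X_{t+1},\dots,X_{t+b}\mid X_{\le t}),\ p^{(b)}\big)\le\varepsilon\qquad\text{for all }t.$$
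It is *uniformly* loosely Bernoulli if the bound holds for every prefix of positive probability.

This is the notion of Feldman (1976), written with edit distance. It includes every stationary coding of an i.i.d. process. Irreducible aperiodic finite Markov chains, and functions of them, satisfy the uniform version, because a copy started anywhere can be coupled to a stationary copy in bounded expected time.

### 2.1 Useful tools

Besides the inequalities of Pinsker, Hoeffding and McDiarmid, we use three facts.

**Fact 2.4 (Marton, 1986).** If $\pi$ is a product law on $\Sigma^L$, every law $Q$ can be coupled with $\pi$ at expected Hamming distance at most $\sqrt{L\,\mathrm{KL}(Q\|\pi)/2}$.

**Fact 2.5 (Lieb and Thirring, 1976).** For positive semidefinite matrices $A,B$ and real $r\ge1$, $\operatorname{tr}(BAB)^r\le\operatorname{tr}(B^rA^rB^r)$.

**Fact 2.6 (Fano's inequality).** There is an absolute $c_0>0$ with the following property. If $N\ge2$ and $\Pr[\hat U=U]\ge2/3$, then every fixed law $\pi$ satisfies
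$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid U,\kappa)\,\|\,\pi\big)\ge c_0\log N .$$

Indeed, an independent $Y\sim\pi$ gives success at most $1/N$. By data processing, the left side is at least the binary divergence of $2/3$ from $1/N$.

## 3 Results

### 3.1 Decorrelation by editing

Let $X\sim P^L$, and let $Y$ be the output of a channel $T$ that preserves $P^L$. Put $\operatorname{cost}(T)=\mathbb E\,\mathrm{ed}(X,Y)/L$. The *maximal correlation* $\varrho(T)$ is the largest correlation between a function of $X$ and a function of $Y$.

Substitutions cannot make $\varrho$ small. If a $D$ fraction of fair bits is flipped on average, some bit keeps correlation at least $1-2D$. With insertions and deletions the situation is different.

**Theorem 3.1 (Decorrelation).** For every $\varepsilon\in(0,\frac12)$ there is an integer $a=a(\varepsilon)$ with the following property. Put $L_a=1$ and $L_{j+1}=2^jL_j$. For every law $P$ with support size $q\ge2$ and every real $p\ge2$, there are channels $T_j$, $j\ge a$, preserving $P^{L_j}$, such that:

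1. $\operatorname{cost}(T_j)\le1-(2^aq)^{-1/p}+\varepsilon/p$.
2. $\varrho(T_j)\le3L_j^{-(1-2\varepsilon)/p}$.
3. $T_{j+1}$ applies $T_j$ independently to $2^j$ consecutive blocks, and then applies a further channel preserving $P^{L_{j+1}}$.

*Proof sketch.* We track the sum of the $p$-th powers of the nontrivial singular values. Concatenating blocks multiplies this sum by about the number of blocks. A short random rotation cancels nearly all of that growth. We then erase the few most correlated statistics by a transport coupling. Only the initial noise has a substantial cost, and the later costs are summable. See Appendix A.1. ∎

Let $\Gamma(q,D)$ be the supremum of $2(1-2\varepsilon)/p$ over the pairs $(\varepsilon,p)$ for which the bound in item 1 is less than $D$. Then, with $c>0$ absolute,
$$\Gamma(q,D)\ge\frac{cD}{\log q},\qquad \Gamma(q,D)\ge(2-o_{q\to\infty}(1))\,\frac{\log\frac1{1-D}}{\log q}.\tag{1}$$
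For the first bound take $\varepsilon=1/4$ and $p=2(\log(2^aq)+1)/D$. For the second take $\varepsilon$ small and choose $p$ so that $1-(2^aq)^{-1/p}=D-\varepsilon$.

### 3.2 The budget that survives

**Theorem 3.2 (Surviving budget).** Let the source be i.i.d. with law $P$ of support size $q\ge2$. Fix $D\in(0,1)$ and $0<\gamma<\Gamma(q,D)$. There is a constant $C$ such that, whenever $1\le B\le n/C$, one channel $W$ preserving $P^n$ has the following property. For every law $Q$ whose envelope satisfies $\sum_t\Delta_t\le B$,
$$\mathrm{KL}(QW\,\|\,P^n)\le C\sum_{t=1}^n\Delta_t^{1+\gamma}+CB(B/n)^\gamma .$$
On input $X\sim Q$, the channel makes at most $Dn$ edits with probability at least $49/50$.

When $\sum_t\Delta_t=B$, Jensen's inequality shows that the second term is at most the first.

*Proof sketch.* Split the text into maximal blocks on which the envelope has bounded mass. On such a block the $\chi^2$-divergence is at most a constant times that mass, and $T_j$ multiplies it by at most $\varrho(T_j)^2$. A thinner envelope permits longer blocks and so a stronger contraction. See Appendix A.2. ∎

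### 3.3 Every faint mark pays

**Theorem 3.3 (The synchronization penalty).** Let the source be loosely Bernoulli and let $D\in(0,1)$. There are $\gamma,c,\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and $N\ge2$, every distortion-free $\Delta$-faint scheme that attributes at edit rate $D$ has
$$n\ \ge\ c\,\frac{\log N}{\Delta^{1+\gamma}}.$$
If the source is uniformly loosely Bernoulli, distortion-freeness is not needed. If it is i.i.d. with support size $q$, any $\gamma<\Gamma(q,D)$ is allowed.

*Proof sketch.* The editor first uses Definition 2.3 to turn the text into a faintly marked i.i.d. sequence of blocks. It then applies Theorem 3.2. See Appendix A.3. ∎

### 3.4 The exponent

Write $n_{\rm att}$ for the least length at which some $\Delta$-faint scheme attributes among $N$ users at edit rate $D$.

**Theorem 3.4 (The exponent, two-sided).** Let the source be uniform i.i.d., so that $h=\log q$. The bounds below hold for all sufficiently small $\Delta$, uniformly in $N\ge2$. The upper bounds are attained by distortion-free schemes.

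(a) There are absolute constants $c_1,c_2,D_0>0$ such that, for every $q\ge2$ and $0<D\le D_0$,
$$\frac{\log N}{\Delta^{1+c_1D/h}}\le n_{\rm att}\le\frac{\log N}{\Delta^{1+c_2D/h}}.$$

(b) Fix $D\in(0,1)$ and $\eta>0$, and put $\gamma^*=\frac2h\log\frac1{1-D}$. For all large $q$,
$$\frac{\log N}{\Delta^{1+(1-\eta)\gamma^*}}\le n_{\rm att}\le\frac{\log N}{\Delta^{1+(1+\eta)\gamma^*}}.$$

*Proof sketch.* The lower bounds are Theorem 3.3 with (1). For the upper bounds, the key is a very noisy record of which short subsequences occur in the text, and the sampler draws the text from its posterior given the key. On a large alphabet the subsequences need length $k\approx\log(1/\Delta)/h$ to avoid accidental matches. A fraction of about $(1-D)^k$ of them survives any editor. The evidence scales as the square of that fraction, which is $\Delta^{\gamma^*}$. See Appendix A.4. ∎

### 3.5 What escapes the penalty

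The penalty requires both the loss of synchronization and the per-token cap.

**Proposition 3.5.** For small $\Delta$ and all $N\ge2$:

(a) Let the source be uniform and let $D<1-1/q$. A distortion-free $\Delta$-faint scheme withstands all $D$-editors that only substitute, with $n=O(\log N/\Delta)$.

(b) Let the source be any stationary ergodic process with $D\log(17q/D)<h$. A distortion-free scheme of average budget $\Delta$ attributes at edit rate $D$ with $n=O(\log(N/\Delta)/\Delta)$. Each key marks only $O(\log(nN))$ positions.

The proof is in Appendix A.5. Fact 2.6 gives $n=\Omega(\log N/\Delta)$ under either form of the budget, which completes Table 1.

## 4 The results applied: weak bias and low entropy

**Bounded logit bias.** If a sampler adds to each logit a bias in $[0,\delta]$, Hoeffding's lemma shows that it is $\delta^2/8$-faint. A finite-context model with positive next-token probabilities, run in its stationary regime, is uniformly loosely Bernoulli. So every green-list scheme on such a model needs $\Omega(\delta^{-2-2\gamma}\log N)$ tokens under edits. No choice of hash, context width or decoder restores the exponent $2$.

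**Low-entropy text.** Faintness can also be imposed by the prompt. Consider a random prompt under which each position is independently *free* with probability $\alpha$. A free token is uniform on $\Sigma$. Every other token is forced to an independent uniform symbol, fixed by the prompt.

A *sequential* sampler sees the key and the next-token laws up to the current step. It must emit the forced symbols, as any distortion-free sampler does. It may do anything at free positions. Neither the decoder nor the editor sees the prompt.

**Corollary 4.1.** Fix $0<D<1-1/q$ and $\gamma<\Gamma(q,D)$, and let $\alpha\to0$. The best sequential scheme needs $\Theta(\log N/\alpha^2)$ tokens against substitutions. Against edits, every sequential scheme needs $\Omega(\log N/\alpha^{2+2\gamma})$ tokens.

*Proof.* Average over the prompt. Given the key and the prefix, the next token has law $(1-\alpha)\mathrm{Unif}+\alpha\mu$ for some law $\mu$. Its $\chi^2$-divergence from uniform, and hence its KL divergence, is at most $\alpha^2(q-1)$. The scheme is therefore $\alpha^2(q-1)$-faint for the uniform source. Fact 2.6 and Theorem 3.3 give the two lower bounds. Emitting a fresh key symbol at each free position gives the scheme of Proposition 3.5(a). ∎

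The corollary assumes no divergence budget at all.

## 5 Related work

**Watermarks under a divergence budget.** The closest work is Li et al. (2026), whose attribution rates concern unedited text. Kim et al. (2026) impose the same per-key, per-token cap and bound the capacity in a conditionally memoryless model.

**Edit-robust constructions and impossibility.** Kuditipudi et al. (2024), Golowich and Moitra (2024) and Mazor et al. (2026) construct marks that tolerate edits when the text has enough entropy. Zhang et al. (2024) remove marks by unrestricted quality-preserving rewriting. In our regime the mark can survive, and the question is how many more tokens it then needs.

**Desynchronization and peaky signals.** Jitter is a classical attack on spread-spectrum marks (Petitcolas et al., 1998), and Moulin and Malvar (2002) analyze detection under delay and warping. On fading channels, thinly spread signals are known to be inefficient compared with peaky ones (Médard and Gallager, 2002; Verdú, 2002). Huang et al. (2013) show that, under an energy constraint, random synchronization errors cost little efficiency. Table 1 is in the same spirit. The added difficulty here is that a faint sampler can tie its signal to arbitrary features of its own past.

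**Geometry of edit distance.** Khot and Naor (2006) and Krauthgamer and Rabani (2009) use noise and shifts to prove $\ell_1$ non-embeddability. Andoni and Krauthgamer (2010) use rotations at many scales. A multiscale edit channel also appears in recent work on pseudorandom codes (arXiv:2612.45116). Noise and shifts alone leave symbol frequencies strongly correlated. Theorem 3.1 adds an erasure step at each scale and controls all functions at once.

## 6 Discussion

**Consequences for design.** An average budget and a per-token cap are different specifications once text may be edited. Where quality allows, the budget should be spent in short bursts at secret places. Where a cap is mandatory, Theorem 3.4 points to features of length logarithmic in $1/\Delta$.

**The source hypothesis (open).** Some hypothesis is needed. Suppose each token carries a fair bit together with one symbol of a fixed synchronization string (Haeupler and Shahrasbi, 2017). The decoder can then convert $Dn$ edits into $O(Dn)$ substitutions, and Proposition 3.5(a) applies for small $D$. That source is not stationary. We do not know exactly which stationary sources impose the penalty.

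**The exact exponent (open).** For a fixed alphabet we determine $\gamma$ only up to constants, and only for small $D$.

**Limitations.** The results are asymptotic in $\Delta$, and for sources with long memory the proved $\gamma$ can be very small. The editor knows the source and is computationally unbounded. The sampler of Theorem 3.4 is not claimed to be efficient, and our constructions produce one text per key. We do not address the edit-robust rate of marks with no budget constraint.

## 7 Conclusion

Without edits, the cost of attribution is set by how much distortion a watermark spends. With insertions and deletions, it also depends on how concentrated that spending is. On uniform sources, a mark that stays faint at every token pays an extra factor $\Delta^{-\Theta(D/h)}$ that a hidden stamp avoids.

## A Deferred proofs

Auxiliary symbols are local to each subsection.

### A.1 Proof of Theorem 3.1

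*Idea.* The largest singular value is hard to control across scales, but a power sum of singular values obeys a simple recursion.

**Operators.** A channel $T$ preserving a law $\pi$ acts on densities by $Tf(y)=\mathbb E[f(X)\mid Y=y]$, where $X\sim\pi$. This is a contraction of $L^2(\pi)$. It fixes constants and preserves the mean-zero subspace $L^2_0$, on which its norm is $\varrho(T)$. Its adjoint is the reversed channel, which has the same cost. Cost is subadditive under composition and does not increase under tensor powers. Define
$$S_p(T)=\operatorname{tr}_0(TT^*)^{p/2},$$
where $\operatorname{tr}_0$ is the trace on $L^2_0$.

For a channel $V$ and $\tau\in[0,1]$, put $V_\tau=(1-\tau)I+\tau V^*V$. This is a positive semidefinite channel of cost at most $2\tau\operatorname{cost}(V)$.

**Lemma A.1.** Let $p\ge2$ and $A=(TT^*)^{p/2}$. Then
$$S_p(V_\tau T)\le(1-\tau)^p\operatorname{tr}_0A+\operatorname{tr}_0(V^*VA).$$

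*Proof.* Fact 2.5 with $r=p/2$ gives $S_p(V_\tau T)\le\operatorname{tr}_0(V_\tau^pA)$. By convexity, $(1-\tau+\tau u)^p\le(1-\tau)^p+u$ for $u\in[0,1]$. Hence $V_\tau^p\preceq(1-\tau)^pI+V^*V$. ∎

**Lemma A.2 (Erasure).** Let $\pi=P^L$ and let $u_1,\dots,u_M\in L^2_0$ be unit vectors. There is a channel $J$ preserving $\pi$ with $\|Ju_i\|\le1/M$ for all $i$ and
$$\operatorname{cost}(J)\le\sqrt{M(\log M+3)/(2L)}.$$

*Proof.* Let $Z_i=\lfloor Mu_i(X)\rfloor$, so that $\mathbb EZ_i^2\le4M^2$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$. Therefore $Z=(Z_1,\dots,Z_M)$ has $H(Z)\le M(\log M+3)$.

For each value $z$, Fact 2.4 couples $\pi(\cdot\mid Z=z)$ with $\pi$ at expected Hamming distance at most $\sqrt{L\log(1/\Pr[Z=z])/2}$. Let $J$ apply the coupling that belongs to $Z(X)$. Jensen's inequality gives the cost bound.

The output $Y$ has law $\pi$ and is independent of $Z$. Write $u_i=Z_i/M+r_i$ with $0\le r_i<1/M$. Then $Ju_i=\mathbb E[r_i-\mathbb Er_i\mid Y]$, which has norm at most $1/M$. ∎

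**Parameters.** For $j\ge a$ put
$$M_j=\lceil L_{j+1}^{1-\varepsilon}\rceil,\qquad \eta_j=\frac{\log(30j^3)}{\log M_j},\qquad p_a=p,\qquad p_{j+1}=(1+\eta_j)p_j .$$
We have $\log M_j\ge\frac{\log2}4\,j(j-a+1)$, so $\eta_j=O\big(j^{-1/2}(j-a+1)^{-1}\big)$. By dominated convergence, $\sum_{j\ge a}\eta_j\to0$ as $a\to\infty$. Also $L_{j+1}\ge2^j$. We can therefore choose $a$, depending only on $\varepsilon$, so that $\prod_j(1+\eta_j)\le1+\varepsilon$, so that $2^j\ge5j^3$ for $j\ge a$, and so that
$$\sum_{j\ge a}\left(\frac6{j^2}+2\log M_j\sqrt{\frac{M_j(\log M_j+3)}{2L_{j+1}}}\right)\le\varepsilon.\tag{2}$$
We maintain the invariant $S_{p_j}(T_j)\le2^{-j}$.

**Base.** Let $T_a$ keep its symbol with probability $(2^aq)^{-1/p}$ and otherwise resample it from $P$. Then $S_p(T_a)=(q-1)/(2^aq)\le2^{-a}$, and the cost is at most $1-(2^aq)^{-1/p}$.

**Rotation.** Given $T_j$, put $m=2^j$ and $s=\lceil m/j^3\rceil$. On strings of $m$ blocks of length $L_j$, let $R$ rotate the blocks cyclically by one place. Set
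$$V=\frac1s\sum_{i=0}^{s-1}R^i,\qquad \tau=1-m^{-1/p_j},\qquad T'=V_\tau T_j^{\otimes m}.$$
We have $\operatorname{cost}(V)\le2s/m\le4/j^3$ and $\tau\le(\log m)/p$. So this step adds cost at most $6/(pj^2)$.

Let $A=(T_jT_j^*)^{p_j/2}$ on the whole of $L^2$. It has eigenvalue $1$ on constants, and its other eigenvalues sum to at most $1/m$. Hence $\operatorname{tr}A^{\otimes m}\le e$.

For $i\not\equiv0\pmod m$, the trace of $R^iA^{\otimes m}$ is the product of $\operatorname{tr}A^{\ell}$ over the cycles of the rotation, where $\ell$ is the cycle length. Each $\ell$ is at least $2$, so
$$\operatorname{tr}(R^iA^{\otimes m})\le(1+m^{-2})^{m/2}\le1+1/m .$$
The operator $V^*V$ is an average of rotations that gives the identity weight $1/s$. Subtracting the contribution $1$ of the constants, Lemma A.1 yields
$$S':=S_{p_j}(T')\le\frac{e-1}m+\frac{e-1}s+\frac1m\le\frac5s\le5j^32^{-j}\le1 .$$

**Erasure.** Write $M=M_j$ and $\eta=\eta_j\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(T'T'^*)^{p_j/2}$ on $L^2_0$, with orthonormal eigenvectors $u_i$. They sum to $S'\le1$, so $\lambda_i\le1/M$ for $i>M$. Take $J$ from Lemma A.2 for $u_1,\dots,u_M$, and set
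$$\tau'=1-M^{-1/p_j},\qquad T_{j+1}=J_{\tau'}T'.$$
Lemma A.1 with exponent $p_{j+1}$ gives
$$S_{p_{j+1}}(T_{j+1})\le\frac{S'}M+\sum_i\lambda_i^{1+\eta}\|Ju_i\|^2\le S'\big(M^{-1}+M^{-2}+M^{-\eta}\big)\le\frac{3S'}{30j^3}\le2^{-j-1}.$$
This restores the invariant.

**Conclusion.** Item 3 holds by construction. Since $\tau'\le(\log M)/p$, condition (2) bounds the cost added over all levels by $\varepsilon/p$. This is item 1.

For item 2, take a unit vector $f\in L^2_0$. Write $T'f=v+v'$, where $v$ is the projection onto the span of $u_1,\dots,u_M$. Then $\|v\|\le1$ and $\|v'\|\le M^{-1/p_j}$. By Cauchy–Schwarz, $\|Jv\|\le M^{-1/2}$. Therefore
$$\|T_{j+1}f\|\le(1-\tau')+M^{-1/2}+M^{-1/p_j}\le3M^{-1/p_j}\le3L_{j+1}^{-(1-2\varepsilon)/p},$$
using $2\le p_j\le(1+\varepsilon)p$. For $j=a$ the bound is trivial. ∎

### A.2 Proof of Theorem 3.2

Choose $(\varepsilon,p)$ so that the cost bound is some $D_1<D$ and $\gamma':=2(1-2\varepsilon)/p>\gamma$. Let $j^*$ be the largest index with $L_{j^*+1}\le n/B$. It can be made as large as we wish by increasing $C$.

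The channel $W$ applies $T_{j^*}$ independently to consecutive blocks of length $L=L_{j^*}$. It replaces the fewer than $L$ leftover symbols by fresh samples.

**Edit count.** Under $P^n$, the block costs are independent, lie in $[0,L]$, and have total mean at most $D_1n$. Also $n/L\ge2^{j^*}B$. For large $j^*$, Hoeffding's inequality shows that the event $E=\{\mathrm{ed}(X,Y)>Dn\}$ has probability at most $\exp(-(D-D_1)^22^{j^*}B/2)$.

By the chain rule, $\mathrm{KL}(Q\|P^n)\le B$. Data processing then gives
$$\Pr_Q[E]\le\frac{B+\log2}{\log(1/\Pr_P[E])}\le\frac1{50}$$
once $j^*$ is large.

**Light blocks.** The blocks of lengths $L_a,\dots,L_{j^*}$ form a forest under inclusion. Put $\mu=\frac12\min_xP(x)$, with the minimum over the support, and $\Delta(I)=\sum_{t\in I}\Delta_t$. Call a block $I$ *light* if $\Delta(I)\le\mu$, and *heavy* otherwise.

By Pinsker's inequality, each conditional law of token $t$ has $\chi^2$-divergence at most $\Delta_t/\mu$ from $P$. Given any prefix, a light block thus has $\chi^2$-divergence at most
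$$\prod_{t\in I}(1+\Delta_t/\mu)-1\le2\Delta(I)/\mu .$$
If its length is $L_j$, then after applying $T_j$,
$$\mathrm{KL}\le\chi^2\le18\mu^{-1}L_j^{-\gamma'}\Delta(I).\tag{3}$$

**Decomposition.** The maximal light blocks and the heavy singletons partition the positions covered by the forest. By item 3 of Theorem 3.1, $W$ can be carried out in two stages. First, each part is passed through the channel of its own level. Second, a channel preserving the product law is applied, which cannot increase the divergence.

Apply the chain rule to the output of the first stage. By convexity, conditioning each term also on the input before that part can only increase it. Given that input, the earlier outputs are independent of the part. We may therefore add the following three contributions.

1. A heavy singleton contributes at most $\Delta_t\le\mu^{-\gamma}\Delta_t^{1+\gamma}$.

2. A maximal light block of level $j<j^*$ has a heavy parent $I$. By Jensen's inequality,
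$$\sum_{t\in I}\Delta_t^{1+\gamma}\ge\Delta(I)\,(\mu/L_{j+1})^\gamma .$$
By (3), all such blocks of level $j$ together contribute $O(L_{j+1}^\gamma L_j^{-\gamma'})\sum_t\Delta_t^{1+\gamma}$. These coefficients are summable in $j$, because $L_{j+1}=L_j^{1+o(1)}$.

3. The light blocks of level $j^*$ contribute $O(BL_{j^*}^{-\gamma'})$. This is $O(BL_{j^*+2}^{-\gamma})$, and $L_{j^*+2}>n/B$.

Their sum is the claimed bound. ∎

### A.3 Proof of Theorem 3.3

Fact 2.6 applied to the unedited text gives $n\Delta\ge c_0\log2$. So $B=\max(1,n\Delta)$ is $O(n\Delta)$, and $B/n\to0$ as $\Delta\to0$.

We construct a channel that exceeds $Dn$ edits with probability at most $1/25$. Returning $X$ on that event turns it into a $D$-editor. The decoder therefore succeeds against the unmodified channel with probability at least $3/4-1/25>2/3$. By Fact 2.6, it suffices to show that under each key the output has divergence $O(n\Delta^{1+\gamma})$ from one fixed law.

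For an i.i.d. source this is Theorem 3.2.

In general, take $b$ from Definition 2.3 with $\varepsilon=D/400$, and let $\pi=p^{(b)}$. Cut $X$ into blocks of length $b$ and delete the leftover tokens. For each prefix, fix an optimal coupling of the natural conditional law of the next block with $\pi$. Replace block $i$ by a sample $Z_i$ from this coupling, conditioned on the block.

Under any key and prefix, the block has divergence at most $b\Delta$ from its natural conditional law. By data processing, $Z_i$ has divergence at most $b\Delta$ from $\pi$ given the prefix. By convexity, the same holds given $Z_{<i}$. Thus $Z$ is $b\Delta$-faint for the i.i.d. source $\pi$.

Apply Theorem 3.2 to $Z$, over the alphabet $\operatorname{supp}\pi$ and with edit rate $D/2$. The output has divergence $O(n\Delta^{1+\gamma})$ from i.i.d. $\pi$, for some $\gamma>0$. This stage costs at most $Dn/2$ token edits, except with probability $1/50$.

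It remains to bound the cost of passing from $X$ to $Z$.

- For a distortion-free scheme, $X\sim p_{\rm nat}$, so the expected cost is at most $\varepsilon n$.
- In the uniform case, Pinsker's inequality bounds the expected cost by $(\varepsilon+\sqrt{b\Delta/2})\,n$ for any faint scheme.

Both are at most $Dn/200$ for small $\Delta$. By Markov's inequality, the cost exceeds $Dn/4$ with probability at most $1/50$. The deleted leftover costs less than $b\le Dn/4$. ∎

### A.4 Proof of Theorem 3.4

The lower bounds follow from Theorem 3.3 and (1), with constant factors absorbed into the exponent. The upper bounds follow from the next statement.

**Proposition A.3.** Let the source be uniform. Suppose the positive integers $b,G,R$ and the number $\varepsilon>0$ satisfy
$$b\le\varepsilon G,\qquad (R+1)^{G/R}\le\frac1{1-\varepsilon},\qquad Rq^{-b}\le\frac\varepsilon{40},\qquad \beta:=1-bD-4\varepsilon>0 .$$
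Put $\lambda=\log(1/\beta)$ and $H=bh-\log(eG)$, and suppose $H>3\lambda$. Then for every $\gamma>2\lambda/(H-3\lambda)$ and all small $\Delta$, a distortion-free $\Delta$-faint scheme attributes at edit rate $D$ with $n=\lceil\Delta^{-1-\gamma}\rceil\lceil\log N\rceil$.

For part (b), take $b=1$ and fix a small $\varepsilon$. Choose $G$, then $R$, and then $q$ large. The threshold for $\gamma$ is $2\log\frac1{1-D-4\varepsilon}\big/(h-O(1))$, which is below $(1+\eta)\gamma^*$.

For part (a), take $\varepsilon=D$, $G=\lceil D^{-2}\rceil$, $R=\lceil D^{-4}\rceil$ and $b=\lceil10\log(1/D)/h\rceil$. For $D$ below an absolute constant the hypotheses hold, with $\lambda<10bD$ and $H-3\lambda\ge bh/2$. Thus $\gamma=40D/h$ is allowed.

*Proof of Proposition A.3.*

**Parameters.** The condition on $\gamma$ lets us choose $\xi$ with
$$\frac{1+\gamma}{H-\lambda}<\xi<\frac\gamma{2\lambda}.$$
Let $k$ be the least multiple of $R$ that is at least $\xi\log(1/\Delta)$. Put
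$$w=Gk,\qquad V=\binom wk\le(eG)^k,\qquad L=\lceil\Delta^{-1-\gamma}\rceil,\qquad \rho=\frac{\varepsilon\beta^k}{4w},$$
$$\Lambda^2=16wV\log(3Lq),\qquad \theta=\frac{\sqrt\Delta}{2\Lambda},\qquad \omega=\frac{\theta^2V\rho^2}{64}=\frac{\Delta\rho^2}{4096\,w\log(3Lq)}.$$
For small $\Delta$, the two inequalities on $\xi$ give respectively
$$LVq^{-bk}\le\rho/20,\qquad L\omega\ge2\log(18L).\tag{4}$$
The text consists of $r=\lceil\log N\rceil$ *epochs* $X^1,\dots,X^r$ of length $L$, so $n=rL$.

**Features.** A *pattern* in a string $y$ is a choice of $k$ disjoint intervals of length $b$, all lying within $w$ consecutive positions. Its *word* is the concatenation of their contents. Let $F(y)\subseteq\Sigma^{bk}$ be the set of words of all patterns in $y$.

There are at most $|y|V$ patterns, and at most $wV$ of them cover a given position. So one substitution removes at most $wV$ words from $F(y)$ and adds at most $wV$.

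**Step 1: many features survive.** We show that, with probability at least $0.9$ over a uniform $X$, every $Y$ with $\mathrm{ed}(X,Y)\le Dn$ can be cut as $Y^1\cdots Y^r$ so that
$$\sum_i|F(X^i)\cap F(Y^i)|\ge nV\rho.\tag{5}$$

Call a position of $X$ a *repeat* if the $b$-gram starting there also starts at one of the $R-1$ preceding positions. The expected number of repeats is at most $nRq^{-b}\le\varepsilon n/40$.

Call a pair of position-disjoint patterns in one epoch a *coincidence* if they have the same word. By (4), the expected number of coincidences is at most $nV\cdot LVq^{-bk}\le nV\rho/20$.

By Markov's inequality, with probability at least $0.9$ there are at most $\varepsilon n/2$ repeats and at most $nV\rho$ coincidences. Assume this.

Write an optimal alignment of $X$ and $Y$ as a sequence of at least $n$ columns, of which at most $Dn$ are not matches. Cut it at the epoch boundaries of $X$, which defines $Y^1,\dots,Y^r$. Call a column *clean* if it begins a run of $b$ matches and its position in $X$ is not a repeat. The number of other columns is at most
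$$bDn+b+\varepsilon n/2\le(bD+\varepsilon)n .$$

Group the columns into consecutive *frames* of $w$ columns. Since $bD+2\varepsilon<1$, at most $(1-\varepsilon)n/w$ frames contain more than $(bD+2\varepsilon)w$ unclean columns. Discard these frames and those that cross an epoch boundary. At least $\varepsilon n/w-1-n/L\ge\varepsilon n/(2w)$ frames remain.

In a remaining frame, list the clean columns whose run of $b$ matches stays inside the frame. The list has length $u\ge(1-bD-2\varepsilon)w-b$. Any $k$ entries that are pairwise at least $b$ places apart in the list give a word common to $X^i$ and $Y^i$. The number of such choices is
$$\binom{u-(b-1)(k-1)}k\ge\frac{(u-b(k-1))^k}{k!}\ge(1-bD-3\varepsilon)^kV .$$

Different choices may give the same word, so we thin them. Split the frame into $w/R$ cells of $R$ columns. Classify a choice by how many columns it takes from each cell. There are at most $(R+1)^{w/R}\le(1-\varepsilon)^{-k}$ classes. Within a cell, clean columns begin distinct $b$-grams, so choices in one class have distinct words. The largest class thus supplies at least $\beta^kV$ distinct common words.

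Summing over the remaining frames gives at least $2nV\rho$. Overcounting between frames of one epoch is at most the number of coincidences. This proves (5).

**Step 2: the scheme.** For $g\in\mathbb R^{\Sigma^{bk}}$ and any string $y$, put $s_g(y)=\sum_{v\in F(y)}g_v$. For $x\in\Sigma^L$ put
$$\tilde s_g(x)=\min_{x'\in\Sigma^L}\big[s_g(x')+\Lambda\,d_H(x,x')\big],$$
where $d_H$ is Hamming distance. Then $\tilde s_g\le s_g$, and $\tilde s_g$ is $\Lambda$-Lipschitz.

Let $\mu_x$ be the law with density $e^{\theta\tilde s_g(x)}/Z(x)$ with respect to the standard Gaussian law of $g$. This is an exponential mechanism (McSherry and Talwar, 2007) applied to a Lipschitz extension, a device also used by Kasiviswanathan et al. (2013).

Consider the joint law in which $x$ is uniform and $g\sim\mu_x$. A key consists of $r$ independent samples $g^1,\dots,g^r$ from the $g$-marginal. The sampler draws $X^i$ from the posterior of $x$ given $g^i$. Thus $X$ is exactly uniform, and given $X$ the $g^i$ are independent with laws $\mu_{X^i}$.

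Changing one symbol of $x$ changes the density of $\mu_x$ by a factor of at most $e^{2\theta\Lambda}=e^{\sqrt\Delta}$. Summing over the later symbols preserves this bound. So for every key and prefix, the log-likelihood ratio $\ell$ of the next token has range at most $\sqrt\Delta$. Under the marked law, Hoeffding's lemma gives
$$1=\mathbb Ee^{-\ell}\le e^{-\mathbb E\ell+\Delta/8}.$$
The divergence $\mathbb E\ell$ is at most $\Delta/8$, so the scheme is $\Delta$-faint.

**Step 3: comparison with a Gaussian.** We claim that, as measures,
$$\mu_x\le2\,\mathcal N(\theta\mathbf 1_{F(x)},I).\tag{6}$$
Let $g\sim\mathcal N(\theta\mathbf 1_{F(x)},I)$ and let $d_H(x,x')=d\ge1$. Then $s_g(x)-s_g(x')$ is Gaussian, with mean at most $\theta wVd\le\Lambda d/2$ and variance at most $2wVd$. It exceeds $\Lambda d$ with probability at most
$$\exp\big(-\Lambda^2d/(16wV)\big)=(3Lq)^{-d}.$$
There are at most $(Lq)^d$ such strings $x'$. By a union bound, $\tilde s_g(x)=s_g(x)$ with probability at least $1/2$.

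The shifted Gaussian is the tilt of the standard one by $e^{\theta s_g(x)}$. Hence $Z(x)\ge\frac12\mathbb Ee^{\theta s_g(x)}$, with the expectation under the standard Gaussian. Together with $\tilde s_g\le s_g$, this gives (6).

**Step 4: decoding.** Accept a key if some cutting $Y=Y^1\cdots Y^r$ satisfies
$$\sum_is_{g^i}(Y^i)\ge\theta nV\rho/2 .$$
Output any accepted user. For a fixed cutting, the score has variance $\sum_i|F(Y^i)|\le2nV$ under the Gaussians in (6).

*The true key.* Given $X$, the edited text is independent of the key. For the cutting in (5), the Gaussian mean of the score is at least $\theta nV\rho$. By (6), the key is rejected with probability at most $2^re^{-4n\omega}$. By (4), this tends to zero with $\Delta$.

*An innocent key.* We may generate it from a uniform text $X'$ that is independent of $Y$. Fix a cutting, and let $O=\sum_i|F(X'^i)\cap F(Y^i)|$. By (4),
$$\mathbb EO\le2nV\cdot LVq^{-bk}\le nV\rho/10 .$$
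One symbol of $X'$ changes $O$ by at most $wV$. McDiarmid's inequality gives
$$\Pr[O>nV\rho/4]\le\exp(-0.045\,n\rho^2/w^2)\le e^{-n\omega}.$$
When $O\le nV\rho/4$, the Gaussian mean is at most $\theta nV\rho/4$, and (6) bounds the acceptance probability by $2^re^{-n\omega}$.

There are at most $\binom{3n}r\le(9L)^r$ cuttings. By (4), an innocent key is accepted with probability at most
$$2(18L)^re^{-n\omega}\le2(18L)^{-r}.$$
Since $N\le e^r$, the total error is at most $0.1+o(1)$ as $\Delta\to0$, uniformly in $N$. ∎

### A.5 Proof of Proposition 3.5

**(a)** Let each key be a uniform string $K\in\Sigma^n$, and put $\alpha=\sqrt{\Delta/(q-1)}$. At position $t$, emit $K_t$ with probability $\alpha$ and a uniform symbol otherwise. The $\chi^2$-divergence of each step is $\Delta$, and $X$ is uniform.

Given $X$ and $Y$, the true key symbols are independent with laws $(1-\alpha)\mathrm{Unif}+\alpha\delta_{X_t}$. Their expected number of agreements with $Y$ is at least $n/q+\alpha n(1-D-1/q)$. An innocent key has $\mathrm{Bin}(n,1/q)$ agreements. Threshold at the midpoint. Hoeffding's inequality and a union bound give $n=O(\log N/\alpha^2)$.

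**(b)** Choose $D'\in(D,1)$ and $\varepsilon>0$ with $v:=D'\log(17q/D')<h-3\varepsilon$. Cut the positions into $\lfloor n/\ell\rfloor$ segments of length $\ell=\lceil C\log(nN)\rceil$, where $C$ is a large constant.

*The scheme.* A key holds $r$ independent uniform segment indices, for a large constant $r$. It also holds independent $\mathrm{Exp}(1)$ variables $E_i(s)$, one for each segment $i$ and each $s\in\Sigma^\ell$.

In a selected segment, the sampler outputs the $s$ that minimizes $E_i(s)/p_{\rm nat}(s\mid\text{prefix})$. This is exponential-minimum sampling (Aaronson, 2022; Kuditipudi et al., 2024) applied to a whole segment. The minimizer has the natural conditional law, and the minimum value is $\mathrm{Exp}(1)$. Elsewhere the sampler is natural. Thus $X\sim p_{\rm nat}$, and $(X,Y)$ is independent of the selected indices.

*The budget.* A position is selected with probability at most $2r\ell/n$. Its expected divergence is then $H(X_t\mid X_{<t})\le\log q$. So the average budget holds for some $n=O(\log(N/\Delta)/\Delta)$, with $n/\ell\to\infty$ as $\Delta\to0$.

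*The decoder.* Accept a key if, for some $i$, some $s$ with $E_i(s)\le e^{-\ell(h-2\varepsilon)}$ is within $D'\ell$ edits of a substring of $Y$.

*Innocent keys.* An alignment of such an $s$ with a given substring has at most $2\ell$ columns. The string $s$ is determined by the places, types and symbols of the at most $D'\ell$ non-matches. This leaves at most $(6eq/D')^{D'\ell}\le e^{\ell v}$ possibilities. A union bound over segments and substrings shows that an innocent key is accepted with probability at most $9n^3e^{-\varepsilon\ell}\le1/(100N)$.

*The true key.* At most a $D/D'+o(1)$ fraction of the segments receive more than $D'\ell$ edits. For large $r$, some selected segment is not among them with probability at least $0.95$.

It remains to check that selected segments meet the threshold. Extend the source to a two-sided process. By the ergodic theorem, the conditional probability of a segment given the infinite past is at most $e^{-\ell(h-\varepsilon/2)}$, with probability $1-o(1)$. The ratio of its conditional probability given the finite prefix to that given the infinite past has expectation at most $1$. By Markov's inequality,
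$$p_{\rm nat}(\text{segment}\mid\text{prefix})\le e^{-\ell(h-\varepsilon)}$$
with probability $1-o(1)$, uniformly in the position. The $\mathrm{Exp}(1)$ minimum is at most $e^{\varepsilon\ell}$ with probability $1-o(1)$. So all $r$ selected segments meet the threshold with probability $1-o(1)$, and the total error is below $1/4$. ∎
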